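# The Optimal Efficiency of Conformal Loss-Controlling Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal loss-controlling prediction keeps the loss on a test object at most $\alpha$ with probability $1-\delta$, but it does not say how to make the prediction sets small. This paper determines how small efficient learning can make them, for additive losses such as the false negative proportion, when each label is spread over many pixels. Suppose that some predictor in an arbitrary class meets the guarantee with expected normalized size $s\le1-\alpha$. Using only weighted pixelwise classification over that class, a polynomial-time procedure builds exactly valid randomized sets of size at most $\min\{s\ln(e(1-\alpha)/s),\,(1-\alpha)(1-\delta)\}$, up to any prescribed additive error. Thresholding the true pixel probabilities, in contrast, can need size nearly $1-\delta$ however small $s$ is. If the competitor is held to failure probability $\theta\delta$ with $\theta<1$, the bound becomes $rs$ for an explicit constant $r\le\theta^{-1}\ln\frac1{1-\theta}$. Both bounds come from one function, which is exactly optimal among black-box procedures for all parameter values. Without the black-box restriction, it is NP-hard to improve either the constant $r$ or the order $s\ln(1/s)$.

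## I. Introduction

Conformal prediction turns a point predictor into sets with finite-sample coverage [1]. For segmentation masks and weather fields, covering the entire label is usually too demanding, and one asks instead that few pixels be missed. Risk-controlling prediction sets [2] and conformal risk control (CRC) [3] bound the expectation of such a loss. Conformal loss-controlling prediction (CLCP), introduced by Wang et al. [4], bounds its realized value:
$$P\big(L(Y_{n+1},C(X_{n+1}))\le\alpha\big)\ge1-\delta. \tag{1}$$

Formula (1) holds for the set of all pixels, so the usefulness of a method depends on the size of its sets. For the expectation of an additive loss this issue is settled. The problem separates over pixels, and thresholding conditional pixel weights is optimal [2, Theorem 8]. The CLCP paper adopts the constructions used for CRC and closes by asking how efficient predictors for formula (1) can be built optimally. The difficulty is that formula (1) does not separate over pixels. A label is served only when most of its pixels are covered together, so the design problem is nonconvex and depends on their joint distribution.

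Later studies extend the guarantee to other quantile functionals and to non-monotone losses [5]–[7]. Oracle inequalities for size are available when the constrained empirical problem over a class can be solved [8], [9], which is the step at issue here. The closest algorithmic work is that of Gollapudi et al. [10], who treat $\alpha=0$. Against a competitor with failure probability $\theta\delta$, they obtain deterministic sets within the factor $1/(1-\theta)$. Their Lagrangian is a minimum cut problem, so at $\alpha=0$ a mixture of two computable sets is even exactly optimal among random sets. Xie and Ahmed [11] obtain the same factor for chance-constrained covering with continuous decisions, by convex relaxation and scaling. For partial set multi-cover, which allows small labels and general costs, the ratio in [12] grows with the instance. These three results concern one fixed optimization problem and do not compete with a class of input-dependent predictors.

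This paper answers the question of [4] with an explicit function $\Phi$. If a competitor has size $s$, then size $\Phi(s)$ can be learned, and in general nothing smaller can be obtained from a pixelwise learner. Allowing a fraction $\alpha>0$ of the label to be missed thus carries a computational price that is absent both in CRC and at $\alpha=0$.

Several ingredients have known origins. The truncation in our score is that of knapsack-cover relaxations [13], [14]. Scaling by a uniform random threshold is standard for prize-collecting problems [15, Sec. 5.7]. Training uses the Frank–Wolfe method [16], and boosting toward randomized predictors for tail objectives appears in [17]. The hardness proof follows Feige's use of two-prover games [18]. Gadgets mixing several densities appear in [19], and Lemma 5 is a weighted relative of Håstad's bound on projections of large label sets [20].

The contributions are as follows.

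- A polynomial-time reduction from loss control to weighted pixelwise classification is given. It is exactly valid and attains size $\Phi(s)$ against any class and any distribution with diffuse labels (Theorem 1).
- The function $\Phi$ is proved optimal among black-box procedures, for every size and all levels (Theorem 2).
- For unrestricted polynomial-time procedures, $\Phi$ gives the exact approximation threshold when $\theta<1$ and the correct order when $\theta=1$ (Theorem 3).

Section II reviews CLCP and the pixelwise learners on which it is built. Section III presents the procedure and its analysis. Section IV proves the lower bounds, and Section V concludes.

## II. Conformal Loss-Controlling Prediction and Pixelwise Learning

Let $\Omega$ be a set of $N$ pixels. A *mask* is a vector $u\in[0,1]^\Omega$, and a subset of $\Omega$ is identified with its indicator. Each label $y$ determines a probability vector $w_y$ on $\Omega$, and the loss is
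$$L(y,u)=\langle w_y,1-u\rangle .$$
Labels are *$m$-diffuse* if $\sum_vw_y(v)^2\le1/m$ for every $y$.

When $y\subseteq\Omega$ and $w_y$ is uniform on $y$, the loss is the false negative proportion, and $m$-diffuse means $|y|\ge m$. The miscoverage rate of a discretized field is a special case. There $\Omega$ consists of pairs (grid point, value bin), $y$ is the graph of the field, and $m$ is the number of grid points.

Throughout, $0<\alpha<1$ and $0<\delta_0\le\delta<1$, and we write
$$\kappa=1-\alpha,\qquad \theta=\delta_0/\delta .$$
The learner must meet level $\delta$, and its competitor meets level $\delta_0$. The size and failure probability of a mask-valued predictor $f$ are
$$S(f)=\frac1N\,E\sum_vf_v(X),\qquad F(f)=P\big(L(Y,f(X))>\alpha\big).$$
For a random predictor, both also average over its randomness.

### A. Conformal Loss-Controlling Prediction

Let $C_\lambda$ be set predictors that increase with $\lambda$ in a finite grid, the largest being $\Omega$. Given $n>1/\delta-1$ calibration examples, CLCP takes
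$$\lambda^*=\min\Big\{\lambda:\ 1+\#\{i\le n:L(Y_i,C_\lambda(X_i))>\alpha\}\le\delta(n+1)\Big\}. \tag{2}$$
If the calibration and test examples are exchangeable, then $C_{\lambda^*}$ satisfies formula (1) [4, Theorem 1]. Indeed, $\lambda^*$ is the $\lceil(1-\delta)(n+1)\rceil$-th smallest of the calibration scores $\min\{\lambda:L(Y_i,C_\lambda(X_i))\le\alpha\}$.

### B. Pixelwise Learning

Let $\mathcal C$ be any class of set predictors. A *base learner* for $\mathcal C$ receives an accuracy $\varepsilon$ and a cost function $c(x,y)\in\mathbb R^\Omega$ with $\|c(x,y)\|_1\le1$. From fresh examples it returns a mask-valued predictor $g$ such that, with probability at least $1-\varepsilon$,
$$E\langle c(X,Y),g(X)\rangle\le\inf_{C\in\mathcal C}E\langle c(X,Y),C(X)\rangle+\varepsilon .$$

This is ordinary binary classification: draw pixel $v$ with probability $|c_v(X,Y)|$ and label it by the sign of its cost. If the sets $\{(x,v):v\in C(x)\}$ have VC dimension $d$, empirical risk minimization needs $O((d+\ln(1/\varepsilon))/\varepsilon^2)$ examples, whatever $N$ is.

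For segmentation, [4] trains one pixelwise model and thresholds its probabilities. Even a perfect model does not make this efficient.

**Proposition 1.** *For all $\eta>0$ and $m$, there is a distribution of sets $Y$ with $|Y|\ge m$, and no input, with the following properties under the false negative proportion. Some set has $S\le\eta$ and $F=0$. Every mixture of the sets $\{v:P(v\in Y)\ge t\}$ with $F\le\delta$ has $S\ge1-\delta-\eta$.*

*Proof.* Take $k\ge m$ large and $j=\lfloor\alpha k\rfloor$. Let $\Omega$ consist of a set $K$ of $k-j-1$ pixels, a set $A$ of $2l$ pixels, and $l\ge2$ blocks of $j$ pixels each. Let $Y$ be the union of $K$, a uniform pixel of $A$ and a uniform block.

The set $K\cup A$ always has loss $j/k\le\alpha$, and its size tends to $2/(j+2)$ as $l\to\infty$. The threshold sets are $\emptyset$, $K$, $\Omega\setminus A$ and $\Omega$. The first two always fail, and the last two have size at least $1-2/(j+2)$. ∎

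Ties are not the cause, since slightly unequal block probabilities give the same limit.

## III. Boosted Loss-Controlling Prediction and Its Theoretical Analysis

The procedure learns a mask that needs little amplification to serve a typical label. Define the score
$$p_y(u)=\max\{p\in[0,1]:\langle w_y,(p-u)_+\rangle\le\alpha p\}.$$
The pairs $(p,u)$ satisfying this constraint form a compact convex set, so $p_y$ is concave. Dividing the constraint by $p$ shows that
$$L\big(y,\min(1,u/t)\big)\le\alpha\quad\text{whenever }0<t\le p_y(u). \tag{3}$$
Moreover, $p_y(C)=1$ for every set $C$ with $L(y,C)\le\alpha$.

Fix $\xi$ with $1/\xi\in\{3,4,\dots\}$, and put
$$\beta=\frac2{(\alpha\xi)^2},\qquad M=\frac4{(\delta_0\xi)^2},\qquad T=\Big\lceil\frac{8M\beta^2}\xi\Big\rceil,\qquad\varepsilon=\frac\xi T .$$
The training loss is the following smoothed version of $1-p_y$:
$$\ell_y(u)=\min_{z\in[0,1]^\Omega}\Big\{1-p_y(z)+\frac\beta2\sum_vw_y(v)(z_v-u_v)^2\Big\}. \tag{4}$$
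It is computed by a convex quadratic program with $O(N)$ variables. Write $R(f)=E\,\ell_Y(f(X))$.

**Algorithm 1: Boosted Loss-Controlling Prediction**

1. *Boost.* Set $f^0=0$. For $j=0,\dots,T-1$:
   - Compute a fresh sample mean $\hat R$ that is within $\varepsilon$ of $R(f^j)$ with probability at least $1-\varepsilon$.
   - Obtain $g^j$ from the base learner at accuracy $\varepsilon$, using the cost $c^j/(2M\beta)$, where
   $$c^j(x,y)=N^{-1}\mathbf 1+M(\hat R-\delta_0)_+\nabla\ell_y(f^j(x)).$$
   - Set $f^{j+1}=f^j+\frac2{j+2}(g^j-f^j)$.

   Finally, put $f=\xi+(1-\xi)f^T$.

2. *Select.* Let $\mathcal G$ contain the constant masks $0$ and $\kappa$, and the predictors $\min(1,f/t)$ for $t=1,(1+\xi)^{-1},(1+\xi)^{-2},\dots$, ending at the first $t\le\xi$. Estimate all their sizes and failure probabilities by fresh sample means, simultaneously within $\delta\xi/4$ with probability at least $1-\xi$. Choose a distribution $\pi$ on $\mathcal G$ of least estimated size among those with estimated failure probability at most $\delta(1-3\xi/4)$.

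3. *Calibrate.* Independently for each calibration or test example, draw $g\sim\pi$ and independent uniform variables $U_v\in[0,1]$. Put
$$C_\lambda(x)=\{v:g_v(x)+\lambda\ge U_v\},\qquad\lambda\in\xi\mathbb Z\cap[-1,1].$$
Return $\hat C=C_{\lambda^*}$, with $\lambda^*$ given by formula (2).

The efficiency of this procedure is described by one function.

**Definition 1.** *For $s>0$ and $b\ge0$, let $h_s(b)=\int_0^1(b-s/t)_+\,dt$. This equals $b-s-s\ln(b/s)$ for $b\ge s$, and $0$ otherwise. The price function is*
$$\Phi(s)=\max_{0\le b\le\kappa}\Big[b-\max\{\delta b,\ h_s(b)/\theta\}\Big].$$

If $\theta=1$, the bracket is nondecreasing in $b$, so
$$\Phi(s)=\min\{s\ln(e\kappa/s),\ \kappa(1-\delta)\}\qquad(s\le\kappa). \tag{5}$$
In general, the substitution $b=sB$ gives $\Phi(s)=s\max_{B\le\kappa/s}\Psi(B)$, where
$$\Psi(B)=B-\max\{\delta B,\ h_1(B)/\theta\}.$$
If $\theta<1$, then $r=\max_{B\ge0}\Psi(B)$ is finite. Hence $\Phi(s)\le rs$, with equality for small $s$. The function $B-h_1(B)/\theta$ peaks at $B=1/(1-\theta)$, where $h_1(B)/B=\theta+(1-\theta)\ln(1-\theta)\ge\theta^2/2$. Therefore
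$$r\le\frac1\theta\ln\frac1{1-\theta},\qquad\text{with equality if }\delta\le\theta/2. \tag{6}$$
For example, $\delta=0.1$ and $\delta_0=0.05$ give $r=2\ln2\approx1.39$.

The function $\Phi$ is nondecreasing. Since $\int_0^1\min(1,x/t)\,dt=x\ln(e/x)$, it also satisfies
$$\Phi(s+x)\le\Phi(s)+\theta^{-1}x\ln(e/x)\qquad(0<x\le1). \tag{7}$$

**Theorem 1.** *Let $n>1/\delta-1$.*

*(i) If the calibration and test examples are exchangeable and independent of the training data, then $\hat C$ satisfies formula (1), however the base learner behaves.*

*(ii) For every $\eta\in(0,1)$ there are $\xi$, $m$ and $n_0$ with the following property. Suppose that all examples are i.i.d., labels are $m$-diffuse, and $n\ge n_0$. If some $C^*\in\mathcal C$ has $S(C^*)\le s\le1$ and $F(C^*)\le\delta_0$, then*
$$S(\hat C)\le\Phi(s)+\eta .$$

*The quantities $m$, $n_0$, $T$, $1/\varepsilon$ and the sample sizes for the estimates are polynomial in $1/\alpha$, $1/\delta_0$ and $1/\eta$. They do not depend on $N$, $\mathcal C$ or $s$. Apart from the base learner, the running time is polynomial in these quantities, $n$ and $N$.*

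The proof uses three lemmas. They show that the training loss controls the score, that boosting makes the training loss small, and that a good average score yields small valid masks.

**Lemma 1.** *The function $\ell_y$ is convex and differentiable. For masks $u,u'$,*
$$0\le\ell_y(u)\le1-p_y(u),\qquad\|\nabla\ell_y(u)\|_1\le\beta,$$
$$\ell_y(u')\le\ell_y(u)+\langle\nabla\ell_y(u),u'-u\rangle+\tfrac\beta2\|u'-u\|_\infty^2,$$
$$1-p_y\big(\xi+(1-\xi)u\big)\le(1-\xi)\,\ell_y(u). \tag{8}$$

*Proof.* Formula (4) is a partial minimum of a jointly convex function, so it defines a finite convex function on $\mathbb R^\Omega$. Taking $z=u$ gives $\ell_y(u)\le1-p_y(u)$.

Let $z$ be a minimizer at $u$. Keeping $z$ fixed gives a quadratic majorant of $\ell_y$ that touches it at $u$. Hence $\ell_y$ is differentiable at $u$, with $\nabla\ell_y(u)_v=\beta w_y(v)(u_v-z_v)$. The gradient bound and the quadratic bound follow.

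Put $p=p_y(z)$. Since $\ell_y(u)\le1$, the Cauchy–Schwarz inequality gives $\langle w_y,|z-u|\rangle\le\sqrt{2/\beta}=\alpha\xi$. Thus $\langle w_y,(p-u)_+\rangle\le\alpha(p+\xi)$. For $p'=\xi+(1-\xi)p$ and $u'=\xi+(1-\xi)u$, we obtain
$$\langle w_y,(p'-u')_+\rangle\le(1-\xi)\alpha(p+\xi)\le\alpha p'.$$
So $1-p_y(u')\le(1-\xi)(1-p)\le(1-\xi)\ell_y(u)$. ∎

**Lemma 2.** *Suppose that the examples are i.i.d. and $C^*$ is as in Theorem 1. With probability at least $1-2\xi$, Step 1 returns $f$ with*
$$S(f)\le s+2\xi,\qquad E\big[1-p_Y(f(X))\big]\le\delta_0. \tag{9}$$

*Proof.* All estimates and base-learner calls succeed except with probability $2T\varepsilon=2\xi$. Assume that they do. Consider the convex functional
$$J(f)=S(f)+\tfrac M2\big(R(f)-\delta_0\big)_+^2.$$
Lemma 1 gives $R(C^*)\le F(C^*)\le\delta_0$, so $J(C^*)\le s$.

Let $c$ be the cost $c^j$ with $R(f^j)$ in place of $\hat R$, which is the gradient of $J$ at $f^j$. We have $\|c^j\|_1\le1+M\beta\le2M\beta$ and $\|c^j-c\|_1\le\varepsilon M\beta$. The guarantee of the base learner and convexity give
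$$E\langle c,g^j-f^j\rangle\le E\langle c,C^*-f^j\rangle+3\varepsilon M\beta\le s-J(f^j)+3\varepsilon M\beta .$$

Put $\gamma_j=2/(j+2)$. By Lemma 1, step $j$ changes $R$ by at most $\beta\gamma_j$ in absolute value, and the change exceeds its linearization by at most $\beta\gamma_j^2/2$. The penalty in $J$, as a function of $R\in[0,1]$, has an $M$-Lipschitz derivative with values in $[0,M]$. Consequently,
$$J(f^{j+1})\le J(f^j)+\gamma_jE\langle c,g^j-f^j\rangle+\gamma_j^2M\beta^2 .$$
The numbers $e_j=J(f^j)-s-3\varepsilon M\beta$ therefore satisfy $e_{j+1}\le(1-\gamma_j)e_j+\gamma_j^2M\beta^2$. Since $\gamma_0=1$, induction gives $e_T\le4M\beta^2/(T+2)$.

By the choice of $T$ and $\varepsilon$, we get $J(f^T)\le s+\xi\le2$. Hence $S(f^T)\le s+\xi$ and $R(f^T)\le\delta_0+2/\sqrt M=(1+\xi)\delta_0$. Formula (8) now gives formula (9). ∎

**Lemma 3.** *If formula (9) holds, then some mixture over $\mathcal G$ has $F\le\delta$ and $S\le\Phi(s+3\xi)$.*

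*Proof.* Write $p=p_Y(f(X))$ and $s'=s+3\xi\ge(1+\xi)S(f)$. For each $t\in(0,1]$, some $g\in\mathcal G$ satisfies
$$S(g)\le s'/t,\qquad F(g)\le P(p<t). \tag{10}$$
To see this, round $t$ down to the grid and use formula (3). If $t$ lies below the grid, use its last member, which is the full mask because $f\ge\xi$.

Minimizing $S$ over mixtures subject to $F\le\delta$ is a feasible linear program. By duality, its value is $b-\mu\delta$ for some $\mu\ge0$, where
$$b=\min_{g\in\mathcal G}\{S(g)+\mu F(g)\}\ge0 .$$
The constant mask $\kappa$ never fails, so $b\le\kappa$. The mask $0$ gives $b\le\mu$. Formula (10) gives $(b-s'/t)_+\le\mu P(p<t)$, and integrating over $t\in(0,1]$ yields
$$h_{s'}(b)\le\mu E[1-p]\le\mu\delta\theta .$$
Thus $\mu\delta\ge\max\{\delta b,h_{s'}(b)/\theta\}$, and the value is at most $\Phi(s')$. ∎

*Proof of Theorem 1.* Condition on the training data. The examples remain exchangeable after their independent draws $(g,U)$ are appended to their inputs. The sets $C_\lambda$ are nested, and $C_1=\Omega$. Part (i) follows from Section II-A.

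For part (ii), formula (9) and the estimates in Step 2 hold except with probability $3\xi$. Work on that event. Mix the distribution from Lemma 3 with the constant mask $\kappa$, giving the latter weight $\xi$. The result has $F\le\delta(1-\xi)$, so it is feasible in Step 2. The selected mixture therefore satisfies
$$F(\pi)\le\delta(1-\xi/2),\qquad S(\pi)\le\Phi(s+3\xi)+2\xi .$$

Given $g$ and $x$, the set $C_\xi(x)$ omits pixels independently, with probabilities $(1-g_v(x)-\xi)_+\le(1-\xi)(1-g_v(x))$. If $L(y,g(x))\le\alpha$, its expected loss is at most $(1-\xi)\alpha$. By Hoeffding's inequality, its loss then exceeds $\alpha$ with probability at most $\exp(-2m\alpha^2\xi^2)$. Take $m\ge\ln(4/(\delta\xi))/(2\alpha^2\xi^2)$. Then
$$F(C_\xi)\le\delta(1-\xi/4),\qquad S(C_\xi)\le\Phi(s+3\xi)+3\xi .$$

Take $n_0\ge32\ln(1/\xi)/(\delta\xi)^2$. If $\lambda^*>\xi$, then $C_\xi$ fails on more than $\delta(n+1)-1\ge\delta n(1-\xi/8)$ calibration examples. By Hoeffding's inequality, this has probability at most $\xi$. Sizes never exceed $1$, so altogether
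$$S(\hat C)\le\Phi(s+3\xi)+7\xi .$$
By formula (7), this is at most $\Phi(s)+\eta$ for some $\xi$ with $1/\xi$ polynomial in $1/\eta$ and $1/\delta_0$. The remaining complexity claims follow from the parameter choices and Hoeffding's inequality. ∎

Diffuseness is used only to turn masks into sets. We close this section by showing that slack in the loss level can replace slack in the failure probability, with a bound that depends only on their product.

**Corollary 1.** *Let $0<\alpha_0\le\alpha$ and $\vartheta=\alpha_0\delta_0/(\alpha\delta)<1$. Suppose that some $C^*\in\mathcal C$ has $S(C^*)\le s$ and $P(L(Y,C^*(X))>\alpha_0)\le\delta_0$. A variant of Algorithm 1 then satisfies Theorem 1 with $\Phi(s)$ replaced by $\frac s\vartheta\ln\frac1{1-\vartheta}$, the polynomials now also involving $1/\alpha_0$ and $1/(1-\vartheta)$.*

*Proof.* Run Step 1 at level $\alpha_0$ and put $\tau=\alpha_0/\alpha$. In Step 2, replace $\min(1,f/t)$ by
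$$g^{(t)}=\tau^{-1}\big(\min(1,f/t)-1+\tau\big)_+ .$$
Since $1-g^{(t)}\le(1-\min(1,f/t))/\tau$, its loss is at most $\alpha$ whenever $t\le p_Y(f(X))$.

Let $V_1$ and $V_2$ be independent and uniform on $[1-\tau,1]$ and $[1-\theta,1]$. The mixture $g^{(V_2)}$ fails with probability at most $E[1-p_Y(f(X))]/\theta\le\delta$. Its mean value at pixel $v$ is $H(f_v(x))$, where $H$ is the distribution function of $V_1V_2$.

Suppose that $\tau,\theta<1$. For $\max(1-\tau,1-\theta)\le x\le1$, an area computation gives $H(x)=1-(1-x+x\ln x)/\vartheta$. Thus $H(x)/x$ is stationary at $x=1-\vartheta$, with value $\vartheta^{-1}\ln\frac1{1-\vartheta}$. This is a global maximum, because $\ln V_1+\ln V_2$ has a log-concave density and so $\ln H(e^z)-z$ is concave. The same bound on $H(x)/x$ holds for $\tau=1$ or $\theta=1$ by continuity.

Rounding $V_2$ down to the grid multiplies the resulting size bound by at most $1+\xi$. This replaces Lemma 3, and the rest of the proof is unchanged. ∎

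For instance, against a competitor at levels $(\alpha/2,\delta/2)$, the factor is $4\ln(4/3)\approx1.15$.

## IV. Lower Bounds on Efficiency

Both lower bounds use the false negative proportion, and both hold for arbitrarily diffuse labels. They share two constructions. The first encodes a demand for $d$ pixels at the fixed loss level $\alpha$.

**Lemma 4.** *Let $Z$ and $K$ be disjoint sets of pixels with $|K|\ge|Z|/\alpha$, and let $d$ be an integer with $1\le d\le\kappa|Z|$. There is a label $Y(Z,d)$ between $Z$ and $Z\cup K$ such that $L(Y(Z,d),C)\le\alpha$ implies $|C\cap Z|\ge d$. The converse holds if $K\subseteq C$.*

*Proof.* Start from $Y=Z$ and add the pixels of $K$ in a fixed order. The number $\lfloor\alpha|Y|\rfloor$ of permitted misses rises in steps of at most one, from at most $|Z|-d$ to at least $|Z|$. Stop when it equals $|Z|-d$. ∎

The second construction is a random demand. Let $0<s\le b$ and $c>0$ satisfy
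$$cb\le1,\qquad c\,h_s(b)\le\delta_0. \tag{11}$$
Define $D\in[s,b]$ by $P(D>t)=c(b-t)$ for $s\le t\le b$, with the remaining mass at $s$. Then
$$P(D>t)\ge c(b-t)\ \text{ for all }t\ge0,\qquad E\Big[1-\frac sD\Big]=\int_s^b\frac{c(b-t)s}{t^2}\,dt=c\,h_s(b)\le\delta_0. \tag{12}$$
For the largest $c$ allowed by formula (11), the number $b-\delta/c$ equals the bracket in Definition 1.

### A. Black-box procedures

Call a procedure *black-box* if it reads inputs only through the values of the masks returned by the base learner. In particular, every cost it submits depends on $x$ only through earlier masks. It may use labels, examples and computation without limit. Algorithm 1 is black-box.

**Theorem 2.** *For all $s\in(0,1]$, $\eta>0$ and $m$, there are a distribution with $|Y|\ge m$, a class $\mathcal C$, and a base learner that returns exact minimizers in $\mathcal C$, with the following properties. Some $C^*\in\mathcal C$ has $S(C^*)\le s$ and $F(C^*)\le\delta_0$. Every black-box procedure whose output sets have $F\le\delta$ has $S\ge\Phi(s)-\eta$.*

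*Proof.* The function $\Phi$ is continuous, and it is constant on $[\kappa,1]$. Choose a rational $s'<\min(s,\kappa)$ with $\Phi(s')\ge\Phi(s)-\eta/2$. Choose $b\in[s',\kappa]$ and $c$ satisfying formula (11) for $s'$, with $b-\delta/c=\Phi(s')$. Let $D$ be the corresponding demand.

Take $k\ge\max(m,4/\eta)$ such that $s'k$ is an integer. Let $\Omega=K\cup\Omega'$, where $|K|=\lceil k/\alpha\rceil$ and $\Omega'$ is large. Draw a uniform $k$-subset $Z$ of $\Omega'$ independently of $D$. Put $d=\lfloor kD\rfloor\in[s'k,\kappa k]$ and $Y=Y(Z,d)$.

The input $X$ is a random subset of $\Omega$. It contains $K$, and it contains each pixel of $\Omega'\setminus Z$ with probability $s'$. Its intersection with $Z$ is a uniform $d$-subset with probability $s'k/d$, and is empty otherwise.

Let $\mathcal C$ consist of the constant predictors $K$ and $\Omega$, together with $C^*(x)=x$. By Lemma 4 and formula (12),
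$$F(C^*)\le E[1-s'k/d]\le E[1-s'/D]\le\delta_0 .$$
Also $S(C^*)\le s$ when $\Omega'$ is large.

By construction, $E[\mathbf 1_X\mid Y]=(1-s')\mathbf 1_K+s'\mathbf 1_\Omega$. For any cost depending only on $y$, one of the two constant predictors is therefore optimal in $\mathcal C$. Let the base learner return it. By induction, every submitted cost depends only on $y$, and every returned mask is constant. The output set is thus independent of the test example.

A fixed set $C$ containing a fraction $\rho$ of $\Omega'$ satisfies
$$F(C)\ge P(|C\cap Z|<d)\ge P\Big(D>\frac{|C\cap Z|+1}k\Big)\ge c\,(b-\rho-1/k).$$
Averaging over the output shows that $F\le\delta$ forces $E\rho\ge\Phi(s')-1/k$. Finally, $S\ge E\rho\cdot|\Omega'|/N$, and $|\Omega'|/N$ can be made arbitrarily close to $1$. ∎

Choosing a different convex training loss does not avoid this example. By Jensen's inequality, every loss that is convex in the mask rates the constant mask $E[\mathbf 1_X\mid Y]$ at least as well as $C^*$.

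### B. Unrestricted polynomial-time procedures

We now remove the inputs and give the algorithm the whole distribution. It is presented as an *ensemble*, that is, a list of subsets of $\Omega$ from which $Y$ is drawn uniformly.

**Theorem 3.** *There is an absolute constant $a_0>0$ with the following property. Fix $\alpha$, $\delta_0$, $\delta$ and $\eta>0$. For every sufficiently small rational $s>0$ and every $m$, it is NP-hard to distinguish the following cases for an ensemble whose members have at least $m$ pixels.*

*(a) Some set has $S\le s$ and $F\le\delta_0$.*

*(b) Every random set, independent of $Y$, with $F\le\delta$ has*
$$S\ge(1-\eta)\Phi(s)\ \text{ if }\theta<1,\qquad S\ge a_0\Phi(s)\ \text{ if }\theta=1 .$$

We use the following consequence of the PCP theorem and Raz's parallel repetition theorem [21], in the form given in [18, Sec. 2]. Take a formula in which every clause has three distinct variables and every variable occurs in five clauses. Form this game:

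- Left vertices $i\in A$ are $k$-tuples of clauses, and right vertices $j$ are $k$-tuples of variables. They are adjacent when each variable occurs in the corresponding clause. The graph is simple and biregular, with right degree $\Delta=5^k$.
- A left label $\sigma\in\Sigma$ chooses a satisfying assignment for each of the $k$ clauses, so $|\Sigma|=q=7^k$. A right label is some $z\in\Gamma=\{0,1\}^k$.
- Edge $ij$ is satisfied if the restriction $\phi_{ij}(\sigma)$ of the left label equals the right label.

There is an absolute $c_0>0$ such that, for each fixed $k$, it is NP-hard to distinguish games in which all edges can be satisfied (*yes* instances) from games in which at most a fraction $\nu=2^{-c_0k}$ can be satisfied (*no* instances).

For $u\in[0,1]^{A\times\Sigma}$, define
$$\rho_i=\sum_\sigma u(i,\sigma),\qquad\rho=E_i\,\rho_i,\qquad x_j(z)=\frac1\Delta\sum_{i\sim j}\ \sum_{\sigma:\,\phi_{ij}(\sigma)=z}u(i,\sigma).$$

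**Lemma 5.** *There is an absolute $a\in(0,1)$ such that, for all large $k$, every no instance and every $u$ satisfy*
$$E_j\max_zx_j(z)\le q^{-a}(1+\rho).$$

*Proof.* Let $z_j$ attain the maximum, and put $u_{ij}=\sum_{\sigma:\phi_{ij}(\sigma)=z_j}u(i,\sigma)$. The left side is the average of $u_{ij}$ over all edges.

Call $i$ light if $\rho_i\le\nu^{-3/4}$. Give each light vertex a random label, equal to $\sigma$ with probability at least $\nu^{3/4}u(i,\sigma)$, and label each $j$ by $z_j$. At most a fraction $\nu$ of the edges can be satisfied, so the edges at light vertices contribute at most $\nu^{1/4}$ to the average.

Choose an absolute $\omega\in(0,1)$ with $(6e/\omega)^\omega\le2^{c_0/2}$. Each left label is then within Hamming distance $\omega k$ of at most $\nu^{-1/2}$ labels. Two labels at greater distance have equal restrictions on at most a fraction $(2/3)^{\omega k}$ of the edges at $i$. Let $Q_{ij}$ be the sum of $u(i,\sigma)u(i,\sigma')$ over the ordered pairs that are this far apart and have equal restrictions on $ij$. Then
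$$u_{ij}^2\le\nu^{-1/2}u_{ij}+Q_{ij},\qquad E_{j\sim i}\,Q_{ij}\le(2/3)^{\omega k}\rho_i^2 .$$
Hence $u_{ij}\le\nu^{-1/2}+\sqrt{Q_{ij}}$, and $E_{j\sim i}\,u_{ij}\le\nu^{-1/2}+(2/3)^{\omega k/2}\rho_i$.

At most a fraction $\rho\nu^{3/4}$ of the left vertices are not light. They contribute at most $\rho\nu^{1/4}+\rho(2/3)^{\omega k/2}$. Adding the two contributions proves the claim. ∎

*Proof of Theorem 3.* Let $q=7^k$ be the largest power of $7$ not exceeding $1/s$. All $o(1)$ terms below refer to $s\to0$ and are uniform in $m$ and in the game. Put
$$r_q=\max_{1\le B\le q^{a/8}}\Psi(B)\ge1-\delta .$$
Choose rational $B\in[1,q^{a/8}]$ and $c$ such that
$$cB\le1,\qquad c\,h_1(B)\le\delta_0,\qquad 1/c\le2B/\delta_0,\qquad B-\delta/c\ge r_q-1/q .$$
This is possible by continuity, since the largest admissible $c$ has $1/c\le B/\delta_0$. Take the demand of formula (12) on $[1,B]$, round it down to a multiple of $1/q$, and call the result $D$. It satisfies
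$$E[1-1/D]\le\delta_0,\qquad P(D>t)\ge c(B-t-1/q)\quad(t\ge0). \tag{13}$$

*Construction.* Create $m$ pixels for each pair $(i,\sigma)$, and a further set $K$ of $\lceil\Delta qm/\alpha\rceil$ pixels. By taking disjoint copies of the game, assume that $|K|\le|A|m/q$. Add unused pixels until $N=\lceil(|A|m+|K|)/s\rceil$, which is possible because $q\le1/s$.

To generate a label, draw $D$ and an independent uniform right vertex $j$. Form $G\subseteq\Gamma$ by including each element independently with probability $1/D$. Let $Z$ consist of the pixels of all pairs $(i,\sigma)$ with $i\sim j$ and $\phi_{ij}(\sigma)\in G$. If $\Delta m\le\kappa|Z|$, put $Y=Y(Z,\Delta m)$. Otherwise call the draw *exceptional* and put $Y=K$.

Every label has at least $m$ pixels. Each right vertex gives a bounded number of outcomes with fixed rational probabilities, so the distribution is an ensemble of polynomial length.

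*Yes instances.* Let $(\sigma_i),(z_j)$ satisfy all edges. Let $C$ contain $K$ and the pixels of all pairs $(i,\sigma_i)$. Then $S(C)\le s$. If $z_j\in G$, then $|C\cap Z|=\Delta m$. Lemma 4 and formula (13) give $F(C)\le E[1-1/D]\le\delta_0$.

*No instances.* For any $u$, put $W=\sum_{z\in G}x_j(z)$ and $\bar x_j=\sum_zx_j(z)$. Biregularity gives $E_j\bar x_j=\rho$. Given $j$ and $D$, the variable $DW$ has mean $\bar x_j$ and variance at most
$$D\sum_zx_j(z)^2\le B\,\bar x_j\max_zx_j(z).$$
The Cauchy–Schwarz inequality and Lemma 5 yield
$$E|DW-\bar x_j|\le\gamma(1+\rho),\qquad\gamma=\sqrt{Bq^{-a}}\le q^{-7a/16}. \tag{14}$$

First apply this to $u\equiv1/q$, for which $\bar x_j=\rho=1$ and $W=|Z|/(q\Delta m)$. If $DW\ge1/2$, then $|Z|\ge q\Delta m/(2B)\ge\Delta m/\kappa$ for small $s$. By Markov's inequality, exceptional draws have probability at most $4\gamma$.

Now fix a set $C$, and let $u(i,\sigma)$ be the fraction of the pixels of $(i,\sigma)$ that it contains. Then $W=|C\cap Z|/(\Delta m)$. By Lemma 4, $C$ fails on every non-exceptional draw with $W<1$. Put $\zeta=q^{-a/8}$. Since $D$ is independent of $j$, formulas (13) and (14) give
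$$\begin{aligned}F(C)&\ge P(D>\bar x_j+\zeta)-P(DW>\bar x_j+\zeta)-4\gamma\\&\ge c\,(B-\rho-\zeta-1/q)-\gamma(1+\rho)/\zeta-4\gamma .\end{aligned}$$

The right side is affine in $\rho$, so it can be averaged over a random set. Moreover,
$$\frac\gamma{c\zeta}\le\frac2{\delta_0}\,q^{-3a/16}=o(1).$$
Thus $F\le\delta$ implies $(1+o(1))E\rho\ge B-\delta/c-o(1)$. Since $r_q\ge1-\delta$, we conclude that
$$S\ge\frac{|A|m}N\,E\rho\ge(1-o(1))\,s\,r_q .$$

If $\theta<1$, then $s\,r_q=rs=\Phi(s)$ for small $s$. If $\theta=1$, then $\Psi(B)=\min\{(1-\delta)B,\ 1+\ln B\}$ for $B\ge1$. In that case $r_q=(a/8+o(1))\ln(1/s)$, and formula (5) gives the claim with $a_0=a/9$. ∎

Without inputs, the class of all subsets of $\Omega$ has a polynomial-time base learner, which selects the pixels of negative average cost. The expected size of any procedure can be estimated by running it repeatedly. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time procedure satisfies Theorem 1(ii) with $\Phi(s)$ replaced by $r's$ for some $r'<r$ when $\theta<1$, or by $o(s\ln(1/s))$ when $\theta=1$. This holds for every $\alpha\in(0,1)$, however small.

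## V. Conclusion

This paper determines the efficiency attainable in conformal loss-controlling prediction for additive losses with diffuse labels. Thresholding pixel probabilities can be almost uninformative. Repeatedly reweighting the same kind of pixelwise learner attains the size $\Phi(s)$ while keeping exact finite-sample validity. This size is optimal for black-box procedures at all parameter values. For arbitrary polynomial-time procedures, it gives the exact approximation ratio against a stricter competitor and the correct order against an equal one.

The results are theoretical, and several limitations remain. The polynomials in Theorem 1 have high degree, and the sets are randomized and need not be spatially connected. For labels with few pixels, validity holds but no size bound is proved. The leading constant of $s\ln(1/s)$ for unrestricted algorithms is located only between $a_0$ and $1$, and we have not shown that Corollary 1 is tight when $\alpha_0<\alpha$.
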